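# Keep the labels fresh: Safe reuse of labelled data via semi-supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing gives semi-supervised learning (SSL) guarantees that require no assumption on the data distribution. However, unbiasedness and variance reduction hold for a model fixed in advance, whereas in practice the same few labels are used repeatedly to train, tune and compare models. We show that unlabelled data make this reuse almost free, for every statistical procedure. Consider $k$ arbitrary procedures, each designed for $m$ labelled points and each chosen after seeing the earlier results. For any finite label set and any distribution, our mechanism answers all of them as reliably as fresh samples would, using $\tilde O(m\log k)$ labels in total. Up to logarithmic factors in $m$, this is also the number of labels needed when the procedures are fixed in advance. Without unlabelled data, order $m\sqrt k$ labels are necessary, and the usual reduction to statistical queries stops at $m^{3/2}$. As a consequence, the variance formula of debiased SSL extends to trained parameters and trained surrogates, with no capacity term. The mechanism takes exponential time in general, and polynomial time for averages of bounded losses.

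## 1 Introduction

Semi-supervised learning is used when labels are expensive and features are cheap. Its natural baseline, the *complete case*, discards the unlabelled data. Schmutz et al. (2023) call an SSL method *safe* when its guarantees are at least comparable to those of this baseline. They obtain safety by debiasing. Given a loss $L$ and a label-free surrogate $H$, their estimate of the risk $\mathcal R(\theta)=\mathbb E L(\theta;x,y)$ is

$$
\hat{\mathcal R}_{DeSSL}(\theta)=\frac1{n_l}\sum_{i\in\mathcal L}L(\theta;x_i,y_i)+\frac{\lambda}{n_u}\sum_{i\in\mathcal U}H(\theta;x_i)-\frac{\lambda}{n_l}\sum_{i\in\mathcal L}H(\theta;x_i), \tag{1}
$$

where $\mathcal L$ and $\mathcal U$ index the labelled and unlabelled points. This estimate is unbiased, and for a suitable $\lambda$ its variance is at most that of the complete case.

Both properties concern a fixed triple $(\theta,H,\lambda)$, and a toy example shows that training can destroy them. Let $x$ be continuous, $y$ an independent fair coin, $L$ the zero-one loss and $H$ the entropy. A classifier that memorises the labelled points and is fully confident everywhere has $\hat{\mathcal R}_{DeSSL}=0$ for every $\lambda$. Its risk is $1/2$.

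Uniform convergence excludes this example by restricting the model, and drawing new labels at every step defeats the purpose of SSL. Model selection raises the same difficulty, since realistic validation sets are small (Oliver et al., 2018). We therefore ask: *can one labelled sample serve for a long sequence of data-dependent analyses, each keeping the guarantee it would have on a fresh sample?* With labelled data alone the answer is no. We prove that with unlabelled data it is yes.

### 1.1 Contributions

We assume that labels take finitely many values and are missing completely at random (MCAR). Our main contributions are:

- We construct a mechanism that answers $k$ adaptively chosen, arbitrary analyses of $m$ labelled points from $\tilde O(m\log k)$ labels (Theorem 3.1).
- We show that its number of labels is optimal up to logarithmic factors. At constant accuracy and for $k\ge m$, so is its total sample size (Theorem 3.3).
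- We deduce that the variance guarantee of DeSSL survives training and tuning, provided that the data are accessed through the mechanism (Section 4).

## 2 Semi-supervised learning with reused data

Let $P$ be any distribution on $\mathcal Z=\mathcal X\times\{1,\dots,C\}$, where $C\ge2$, and let $P_X$ be its first marginal. Under MCAR, conditionally on which labels are observed, we hold $n_l$ points from $P$ and $n_u$ points from $P_X$, all independent. All functions below are measurable.

An *analysis of size* $(m_l,m_u)$, with $m_l\ge1$, is a function $\Phi:\mathcal Z^{m_l}\times\mathcal X^{m_u}\to[0,1]$. Its *value* is its expectation on fresh data, that is, under $P^{m_l}\otimes P_X^{m_u}$.

A *mechanism* holds the data. In round $t=1,\dots,k$, an *analyst* submits an analysis $\Phi_t$, with value $p_t$, and receives an answer $a_t\ge0$. The analyst may be randomised and may know $P$, but sees the data only through the answers. The mechanism is *$(\varepsilon,\beta)$-accurate* if, for every $P$ and every analyst, with probability at least $1-\beta$,

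$$
|\sqrt{a_t}-\sqrt{p_t}|\le\varepsilon\qquad\text{for all }t\le k. \tag{2}
$$

For $\varepsilon\le1$, this implies

$$
|a_t-p_t|\le2\varepsilon\sqrt{p_t}+\varepsilon^2\le3\varepsilon. \tag{3}
$$

### 2.1 Some examples of analyses

**Risks.** For $(m_l,m_u)=(1,0)$, an analysis is a *statistical query*, such as the loss of the current model.

**Estimators and tests.** The function $\Phi$ can indicate that a test rejects, or that an estimator such as (1) falls below a threshold.

**Whole pipelines.** The function $\Phi$ can train a network on part of its input and return the error on the rest. Its value is then the expected test error of the training algorithm.

### 2.2 Safe reuse of data

If the analyses are fixed in advance, averaging over disjoint blocks gives (2) with $O(m_l\varepsilon^{-2}\log(2k/\beta))$ labels. This is our benchmark. Estimators of the form (1) are also studied in prediction-powered inference (Angelopoulos et al., 2023), where even fitting $\lambda$ has a finite-sample cost (Mani et al., 2026).

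The adaptive problem was introduced for statistical queries by Dwork et al. (2015a); see also Bassily et al. (2016). On a large domain, order $\sqrt k$ points are necessary (Steinke & Ullman, 2015). On a finite domain, private multiplicative weights gives a logarithmic dependence on $k$ (Hardt & Rothblum, 2010), with an unavoidable factor $\sqrt{\log|\mathcal Z|}$ (Lyu & Talwar, 2024).

It is known that access to the features helps with statistical queries. Ghazi et al. (2024) run private multiplicative weights on the labels alone. Huh (2026) obtains a logarithmic dependence on $k$ efficiently when $P_X$ is known. Gribelyuk et al. (2026) answer statistical queries by learning weights on the sample from failed predictions, an idea related to ours.

For arbitrary procedures, the closest work is that of Feldman & Steinke (2017), whose formulation we follow; see also Blanc (2023). They treat a block of $m$ points as one observation and use about $m\sqrt k$ points. Running private multiplicative weights on blocks gives a logarithmic dependence on $k$, at a cost of order $m^{3/2}$.

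Neither knowledge of $P_X$ nor a better algorithm for statistical queries can remove this loss from the reduction. The labels of a block take $C^m$ values. An algorithm that ignores their product structure therefore needs order $\sqrt{m\log C}$ blocks once $k\gtrsim m\log C$, by the lower bound of Steinke & Ullman (2015). To our knowledge, no earlier mechanism for arbitrary procedures is both nearly linear in $m$ and logarithmic in $k$, even on a finite domain with polylogarithmic dependence on its size.

We use one earlier algorithm, and apply it only to unlabelled data.

**Theorem 2.1** (Feldman & Steinke, 2017, Theorem 1.1). *For $\alpha,\beta\in(0,1/2]$, there is an efficient algorithm that takes $O\big(\alpha^{-2}\sqrt{K\log(1/\beta)}\log(K/(\alpha\beta))\big)$ i.i.d. points and answers $K$ adaptively chosen functions $\psi$ with values in $[0,1]$. With probability at least $1-\beta$, every answer is within $\alpha\sqrt{\mathbb V(\psi)}+\alpha^2$ of $\mathbb E\psi$.*

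## 3 A chain of pseudo-labellers

The mechanism has levels $0,\dots,J-1$, which hold disjoint data. Each level imitates a fresh sample, and neighbouring levels are adjusted until they agree on the current analysis. Level $0$, which holds no labels, then gives the answer.

**Parameters.** Let $N=2m_l-1$, and let $J\ge2$ be the least integer such that $2^J\ge144J^2N\log C/\varepsilon^2$. Set

$$
\gamma=\frac{\varepsilon}{12J},\qquad \eta=\frac{\gamma^2}{4N},\qquad \Lambda=\log\frac C\eta,
$$

$$
K=k+2^J,\qquad A=\frac{4KJ}{\gamma},\qquad M=\Big\lceil\frac{20\Lambda}{\gamma^2}\log\frac{4JA}{\beta}\Big\rceil .
$$

In particular, $N\log C\le\gamma^22^J$ and $\Lambda\ge1$.

**Blanks.** Add a blank symbol $\bot$ to $\mathcal Z$. Put $\bar P=(P+\delta_\bot)/2$ and $Q=\bar P^N\otimes P_X^{m_u}$, and write $QF$ for the expectation of $F$ under $Q$.

For $h\in(\mathcal Z\cup\{\bot\})^N$ and $v\in\mathcal X^{m_u}$, define $\bar\Phi(h,v)$ by applying $\Phi$ to $v$ and the first $m_l$ non-blank entries of $h$. Set $\bar\Phi(h,v)=0$ if there are fewer than $m_l$ such entries. This happens with probability exactly $1/2$, so $Q\bar\Phi_t=p_t/2$.

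**Hybrid samples.** Given a labelled block $s=(z_1,\dots,z_N)$ and an unlabelled block $u=(x_1,\dots,x_N)$, let

$$
\mu_{s,u}=\bigotimes_{i=1}^N\Big(\frac{1-\eta}2\,\delta_{z_i}+\frac{1-\eta}2\,\delta_\bot+\frac\eta C\sum_{y=1}^C\delta_{(x_i,y)}\Big). \tag{4}
$$

Each labelled point is kept, dropped or, rarely, replaced by an unlabelled point with a random pseudo-label. Level $j\ge1$ holds a collection $\mathcal S_j$ of $M$ labelled blocks. Level $0$ uses instead

$$
\mu^0_u=\bigotimes_{i=1}^N\Big(\frac12\,\delta_\bot+\frac1{2C}\sum_{y=1}^C\delta_{(x_i,y)}\Big).
$$

**Guesses.** Level $j$ maintains a score function $F_j(h,v)$, initially zero, which reweights its hybrid samples. For the current analysis $\Phi$, define

$$
\psi_j(u,v)=\frac1M\sum_{s\in\mathcal S_j}\frac{\int\bar\Phi(h,v)\,e^{F_j(h,v)}\,\mu_{s,u}(dh)}{\int e^{F_j(h,v)}\,\mu_{s,u}(dh)},\qquad g_j=\mathbb E\,\psi_j(U,V), \tag{5}
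$$

where the expectation is over fresh $(U,V)\sim P_X^{N+m_u}$. For $j=0$, the average is replaced by a single ratio with $\mu^0_u$.

Each level has its own copy of the algorithm of Theorem 2.1, which we call its *oracle*. The oracle runs on unlabelled blocks of size $N+m_u$, with $K$ queries, $\alpha=\gamma/4$ and failure probability $\beta/(2J)$. To form its *guess* $b_j$, the level submits $\psi_j$, clips the reply to $[0,1]$, takes the square root, and rounds to the nearest multiple of $\gamma$.

**Updates.** *Link* $j$ joins levels $j-1$ and $j$. It is *in disagreement* if $|b_j-b_{j-1}|\ge8\gamma$. On receiving $\Phi_t$, the mechanism repeats the following *sweep*.

1. Every level computes its guess.
2. If no link is in disagreement, answer $a_t=2b_0^2$ and end the round.
3. Otherwise, take the highest link $j$ in disagreement and set

$$
\sigma=\frac{\gamma\,\operatorname{sign}(b_j-b_{j-1})}{b_j+b_{j-1}},\qquad F_{j-1}\leftarrow F_{j-1}+2\sigma\bar\Phi_t,\qquad F_j\leftarrow F_j-\sigma\bar\Phi_t. \tag{6}
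$$

Scores persist from one round to the next. An update of link $j$ has *cost* $2^j$. If the total cost over all rounds reaches $2^J$, the mechanism halts and answers $0$ thereafter. There are thus at most $K$ sweeps.

### 3.1 Why should agreement imply accuracy?

**Theorem 3.1.** *Let $\varepsilon,\beta\in(0,1/2]$ and $\ell=\log(2m_lC/\varepsilon)$. The mechanism is $(\varepsilon,\beta)$-accurate for $k$ analyses of size $(m_l,m_u)$. It uses*

$$
n_l=O\Big(\frac{m_l\,\ell^4\,(\ell+\log(k/\beta))}{\varepsilon^2}\Big),\qquad n_u=\tilde O\Big(\frac{m_l+m_u}{\varepsilon^2}\sqrt{k+m_l/\varepsilon^2}\Big).
$$

In counts of labels, $\tilde O$ hides only powers of $\ell$. In counts of unlabelled points, it also hides powers of $\log(k/\beta)$.

The proof is in Appendix B. Its main ingredient says that the log-partition function of the hybrid samples is very unlikely to fall far below the mean on fresh data. Define

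$$
w_F(s)=\mathbb E_{U,V}\log\int e^{F(h,V)}\,\mu_{s,U}(dh).
$$

**Lemma 3.2.** *For every bounded $F$, with $S\sim P^N$,*

$$
\mathbb E\exp\Big(\frac{QF-w_F(S)-2\eta N}{10\Lambda}\Big)\le1.
$$

See Appendix A for the proof. The inequality does not involve the size or the regularity of $F$, which is why arbitrary analyses can be handled. It would fail without the pseudo-labelled points in (4), because $F$ could be very large on points that $S$ misses. The lemma is related to reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), and its induction on coordinates is in the style of Maurey (1991).

The second ingredient is the cancellation behind DeSSL. In (1), the same surrogate is added on one sample and subtracted on another, so its unknown mean disappears. Likewise, (6) preserves

$$
\sum_j2^jF_j=0. \tag{7}
$$

We can therefore measure progress without knowing which of two disagreeing levels is right, somewhat as in agreement protocols (Aaronson, 2005).

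Finally, the labels of level $j$ influence the analyst only through updates of links $j$ and above. We count the possible lists of such updates, as in the compression arguments of Blum & Hardt (2015) and Dwork et al. (2015b). The resulting bound on the number of updates halves with each level. If the true distribution were attached as a last level, it would never need to intervene, so the answers agree with it.

### 3.2 Could fewer data suffice?

**Theorem 3.3.** *There are constants $c,k_0>0$ with the following property. Let $\mathcal X=\mathbb N$, $C=2$, $k\ge k_0$ and $\varepsilon\le10^{-3}$. Every $(\varepsilon,1/10)$-accurate mechanism for $k$ analyses of size $(m_l,m_u)$ satisfies*

$$
n_l\ge c\,\frac{m_l\log k}{\varepsilon^2}\qquad\text{and}\qquad n_l+n_u\ge c\,(m_l+m_u)\sqrt k .
$$

*The first bound holds even if $P_X$ is known and the analyses are fixed in advance.*

Both bounds follow by standard reductions, given in Appendix C. Taking $n_u=0$ shows that the complete case needs order $m_l\sqrt k$ labels. By Theorem 3.1, unlabelled data can pay the whole factor $\sqrt k$.

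## 4 Consequences for debiased SSL

The results of this section are proved in Appendix D.

### 4.1 Arbitrary estimators

Suppose that in round $t$ the analyst submits a possibly randomised estimator $T_t$ of size $(m_l,m_u)$. Its values lie in a finite set $\mathcal G\subset\mathbb R$ with $|\mathcal G|\ge2$, for instance the floating-point numbers.

**Corollary 4.1.** *With $\tilde O\big(m_l\log(k\log_2|\mathcal G|/\beta)\big)$ labels, one can return values $a_t$ such that, with probability at least $1-\beta$, for all $t\le k$,*

$$
\Pr(T_t\le a_t)\ge\tfrac13\qquad\text{and}\qquad\Pr(T_t\ge a_t)\ge\tfrac13,
$$

*where $\Pr$ refers to running $T_t$ on fresh data.*

Every interval that contains $T_t$ with probability above $2/3$ thus contains $a_t$. The interval may depend on $P$ and need not be known. In particular, a guarantee that relies on a cluster or low-noise assumption is inherited whenever that assumption is true.

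### 4.2 DeSSL at trained parameters

Let the analyst choose $(\theta_t,H_t,\lambda_t)$ from the earlier answers. On a fresh sample of size $(m_l,m_u)$, with $m_u\ge1$, the estimator (1) has variance

$$
V_t=\frac{\mathbb V\big(L(\theta_t;x,y)-\lambda_tH_t(\theta_t;x)\big)}{m_l}+\frac{\lambda_t^2\,\mathbb V\big(H_t(\theta_t;x)\big)}{m_u}.
$$

**Corollary 4.2.** *Suppose that these variances are finite and that $|\mathcal R|\le D$. Fix a numerical precision $0<\zeta\le D$. With the labels of Corollary 4.1 for $\mathcal G=\zeta\mathbb Z\cap[-D,D]$, with probability at least $1-\beta$,*

$$
|a_t-\mathcal R(\theta_t)|\le\sqrt{3V_t}+\zeta\qquad\text{for all }t\le k.
$$

The loss itself may be unbounded. At the optimal $\lambda_t$, Theorem 3.1 of Schmutz et al. (2023) gives

$$
V_t=\Big(1-\frac{m_u}{m_l+m_u}\operatorname{Corr}(L,H_t)^2\Big)\frac{\mathbb V(L)}{m_l}.
$$

Their formula therefore holds as an error bound at trained parameters, with $m_l$ equal to $n_l$ up to logarithmic factors.

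The same argument applies to gradients. Let $\theta\in\mathbb R^d$, and suppose that $\mathcal R\ge0$ has a $\nu$-Lipschitz gradient $\nabla\mathcal R=\mathbb E\nabla L$ with coordinates bounded by $D$. Let $\Sigma_t$ be the covariance of the gradient of (1) at $(\theta_t,H_t,\lambda_t)$, on a fresh sample of size $(m_l,m_u)$.

**Corollary 4.3.** *Estimate each coordinate of the gradient as in Corollary 4.2, obtaining a vector $a_t$, and set $\theta_{t+1}=\theta_t-a_t/\nu$ for $t\le T$. With the labels required for $k=Td$, with probability at least $1-\beta$,*

$$
\frac1T\sum_{t=1}^T\|\nabla\mathcal R(\theta_t)\|^2\le\frac{2\nu\mathcal R(\theta_1)}T+\frac6T\sum_{t=1}^T\operatorname{Tr}\Sigma_t+2d\zeta^2 .
$$

This bound concerns the true risk, and its label cost is only logarithmic in the numbers of steps and parameters.

### 4.3 Running time

Evaluating (5) involves sums with $(C+2)^N$ terms. For $m_l=1$ this is inexpensive, and (2) is still strong enough to give a variance bound.

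**Proposition 4.4.** *Let $\varepsilon\le1/2$ and $I=\lceil\log_2\varepsilon^{-2}\rceil$. There is a mechanism with $\tilde O(\varepsilon^{-2}\log(k/\beta))$ labels that answers $k$ adaptively chosen functions $f_t:\mathcal Z\to[0,1]$ so that, with probability at least $1-\beta$,*

$$
|a_t-\mathbb Ef_t|\le4\varepsilon\sqrt{I\,(\mathbb V(f_t)+9\varepsilon^2)}+5\varepsilon^2\qquad\text{for all }t.
$$

*Counting an evaluation of $f_t$ as one step, it runs in time polynomial in $k$, $C$, $1/\varepsilon$ and $\log(1/\beta)$.*

For a bounded loss and surrogate, we apply this to a rescaled $L-\lambda_tH_t$. We estimate $\mathbb E[\lambda_tH_t]$ by Theorem 2.1 on separate unlabelled data.

## 5 Conclusion

Schmutz et al. (2023) sought benefits of unlabelled data that require no assumption on the distribution. We have established one that applies to every statistical procedure: unlabelled data reduce the label cost of $k$ adaptive analyses from order $m\sqrt k$ to $\tilde O(m\log k)$.

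The result is theoretical and has limits. It concerns training through the mechanism, and does not cover direct minimisation of (1). Its constants and logarithmic factors are too large for practical use. We do not know whether the general case admits a polynomial-time mechanism, or whether the logarithmic factors in $m$ can be removed.

## A Proof of Lemma 3.2

Put $\kappa=1/(10\Lambda)$. Since $-\log(1-\eta)\le2\eta$, it suffices to prove

$$
\mathbb E\,e^{-\kappa w_F(S)}\le(1-\eta)^{-\kappa N}e^{-\kappa QF}. \tag{8}
$$

We repeatedly use the convexity of $f\mapsto\log\int e^fd\mu$. It shows that replacing $F(h,v)$ by $\mathbb E_VF(h,V)$ can only decrease $w_F$. This replacement leaves $QF$ unchanged, so we may assume that $F$ depends on $h$ alone.

**A scalar inequality.** Let $G(a)=\log\frac{1+e^a}2$ and $G_0(a)=\min\{G(a),2\Lambda\}$. We claim that, for every real $a$,

$$
e^{-\kappa G_0(a)}\le1-\kappa a/2+\kappa(a-3\Lambda)_+ . \tag{9}
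$$

We have $G\ge-\log2$, $G(0)=0$ and $0<G'<1$. Hence $|G_0(a)|\le\min\{|a|,2\Lambda\}$. In particular $|\kappa G_0|\le1/5$, so $e^{-\kappa G_0}\le1-\kappa G_0+\kappa^2G_0^2$. It remains to check that

$$
G_0(a)-\kappa G_0(a)^2\ge a/2-(a-3\Lambda)_+ .
$$

If $G_0(a)=2\Lambda$, the left side is $1.6\Lambda$ and the right side is at most $1.5\Lambda$.

Otherwise, $G_0(a)-a/2=\log\cosh(a/2)$. For $|r|\le1$ we have $\log\cosh r\ge\log(1+r^2/2)\ge0.4r^2$. By convexity, $\log\cosh r\ge0.4|r|$ for $|r|\ge1$. Since $\Lambda\ge1$,

$$
G_0(a)-\frac a2\ge\frac{\min\{a^2,2|a|\}}{10}\ge\kappa\min\{a^2,2\Lambda|a|\}\ge\kappa G_0(a)^2 .
$$

This proves (9).

**One coordinate.** Let $N=1$. Subtracting a constant from $F$ does not affect (8), so assume $F(\bot)=0$. Then $QF=PF/2$. By (4), for every $z$, $x$ and $y$,

$$
\begin{aligned}
\log\int e^Fd\mu_{z,x}&\ge\log(1-\eta)+\max\{G(F(z)),\,F(x,y)-\Lambda\}\\
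&\ge\log(1-\eta)+G_0(F(z))+(F(x,y)-3\Lambda)_+ .
\end{aligned}
$$

For the second line, use the first entry of the maximum when $F(x,y)\le3\Lambda$, and the second entry otherwise.

The left side does not involve $y$, so we can average over $(x,y)\sim P$. Writing $r=P(F-3\Lambda)_+$, we obtain

$$
w_F(z)\ge\log(1-\eta)+G_0(F(z))+r .
$$

By (9), for $Z\sim P$,

$$
\mathbb E\,e^{-\kappa G_0(F(Z))}\le1-\kappa QF+\kappa r\le e^{-\kappa QF+\kappa r}.
$$

These two displays give (8) for $N=1$.

**Induction.** Keep $\eta$ and $\Lambda$ fixed and induct on the number of coordinates. Write $s=(z,s')$ and $U=(X,U')$. For $h_1\in\mathcal Z\cup\{\bot\}$, let

$$
f_{U'}(h_1)=\log\int e^{F(h_1,h')}\mu_{s',U'}(dh'),\qquad f(h_1)=\mathbb E_{U'}f_{U'}(h_1)=w_{F(h_1,\cdot)}(s').
$$

The product structure of (4) and convexity give

$$
w_F(s)=\mathbb E_X\mathbb E_{U'}\log\int e^{f_{U'}}d\mu_{z,X}\ge\mathbb E_X\log\int e^{f}d\mu_{z,X}.
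$$

The function $f$ is bounded and does not depend on $z$. The one-coordinate case therefore yields

$$
\mathbb E_Z\,e^{-\kappa w_F(Z,s')}\le(1-\eta)^{-\kappa}e^{-\kappa\bar Pf}.
$$

Let $F'(h')=\int F(h_1,h')\bar P(dh_1)$. By convexity again, $\bar Pf\ge w_{F'}(s')$. We average over $s'$ and apply the induction hypothesis to $F'$, whose mean is $QF$. This proves (8). $\square$

## B Proof of Theorem 3.1

### B.1 An ideal process

Add a level $J$ that knows $P$. For this level, let $g_J=Q\bar\Phi_t=p_t/2$, and let $b_J$ be $\sqrt{g_J}$ rounded to the nearest multiple of $\gamma$. It has a score $F_J$, initially zero, which does not affect its guess.

Run the sweeps with links $1,\dots,J$ and the same halting rule. There are at most $K$ sweeps, and (7) holds with the sum over $j=0,\dots,J$. Let $B$ be the total cost when the process ends, including any update that makes it halt.

We show that $B<2^J$ with probability at least $1-\beta$. In that case the process does not halt and link $J$ is never updated. As the highest link in disagreement is always chosen, link $J$ is never in disagreement. The ideal process then coincides with the real mechanism run on the same data and coins.

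At the end of each round, neighbouring guesses are multiples of $\gamma$ that differ by less than $8\gamma$, hence by at most $7\gamma$. Therefore

$$
|\sqrt{a_t}-\sqrt{p_t}|=\sqrt2\,|b_0-\sqrt{g_J}|\le\sqrt2\,(7J+1)\gamma\le\varepsilon,
$$

as required. The rest of the accuracy proof concerns the ideal process.

### B.2 The oracles are accurate

The rest of the process sees the data of an oracle only through its replies, so Theorem 2.1 applies. Also $\mathbb V(\psi_j)\le g_j$. With probability at least $1-\beta/2$, every clipped reply $\hat g_j$ thus satisfies

$$
|\hat g_j-g_j|\le\gamma\sqrt{g_j}/4+\gamma^2/16 .
$$

If $\sqrt{g_j}\ge\gamma/4$, then $|\sqrt{\hat g_j}-\sqrt{g_j}|\le|\hat g_j-g_j|/\sqrt{g_j}\le\gamma/2$. Otherwise, $|\sqrt{\hat g_j}-\sqrt{g_j}|\le|\hat g_j-g_j|^{1/2}\le\gamma/2$. After rounding,

$$
|b_j-\sqrt{g_j}|\le\gamma\qquad\text{for every level and every sweep.} \tag{10}
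$$

### B.3 Every update decreases a potential

Define $W_J(F)=QF$ and

$$
W_0(F)=\mathbb E_{U,V}\log\int e^{F(h,V)}\mu^0_U(dh),\qquad W_j(F)=\frac1M\sum_{s\in\mathcal S_j}w_F(s)\quad(1\le j<J).
$$

The potential $\Psi=\sum_{j=0}^J2^jW_j(F_j)$ is initially zero.

For $|r|\le1$ and $\phi\in[0,1]$, we have $e^{r\phi}\le1+(e^r-1)\phi\le1+(r+r^2)\phi$. Together with $\log(1+x)\le x$ and (5), this gives

$$
W_j(F_j+r\bar\Phi_t)-W_j(F_j)\le(r+r^2)g_j . \tag{11}
$$

For $j=J$, the same inequality holds by linearity.

Assume (10) and consider an update of link $j$. Put $\Delta=\sqrt{g_j}-\sqrt{g_{j-1}}$ and $\Gamma=\sqrt{g_j}+\sqrt{g_{j-1}}$. Then $|\Delta|\ge6\gamma$, and $\Delta$ has the sign of $\sigma$. Since $b_j+b_{j-1}\ge8\gamma$, we also have $|\sigma|\le1/8$ and

$$
\xi:=\frac{|\sigma|\Gamma}{\gamma}=\frac{\Gamma}{b_j+b_{j-1}}\in\Big[\frac34,\frac54\Big].
$$

By (11), the change in $\Psi$ is at most

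$$
2^{j-1}(2\sigma+4\sigma^2)g_{j-1}+2^j(-\sigma+\sigma^2)g_j\le2^j\big(-\sigma\Delta\Gamma+2\sigma^2\Gamma^2\big)\le2^j\gamma^2(-6\xi+2\xi^2).
$$

On $[3/4,5/4]$, the last bracket is below $-3$. Summing over the updates, at the end of the process,

$$
\Psi\le-3\gamma^2B. \tag{12}
$$

### B.4 The potential cannot fall far

**Level 0.** Generate $U$ as the features of independent points $(X_i,Y_i)\sim P$. As measures,

$$
\mu^0_U\ge C^{-N}\bigotimes_{i=1}^N\tfrac12\big(\delta_\bot+\delta_{(X_i,Y_i)}\big).
$$

By Jensen's inequality, every bounded $F$ satisfies

$$
QF-W_0(F)\le N\log C\le\gamma^22^J. \tag{13}
$$

**Levels $1\le j<J$.** Fix a bounded $F$ and an integer $q\ge0$. Lemma 3.2, the independence of the $M$ blocks and Markov's inequality give

$$
\Pr\Big(QF-W_j(F)>2\eta N+\frac{(q+1)\gamma^2}2\Big)\le\exp\Big(-\frac{M(q+1)\gamma^2}{20\Lambda}\Big)\le\Big(\frac\beta{4JA}\Big)^{q+1}. \tag{14}
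$$

The final score $F_j$ depends on $\mathcal S_j$, so we must count its possible values. Call the *record* of level $j$ the list of updates made on links $j,\dots,J$. Each entry consists of the sweep number, the link and the step $\sigma$. The step is determined by a sign and by the integer $(b_{j'}+b_{j'-1})/\gamma\in[8,2/\gamma+1]$, where $j'$ is the link updated. An entry therefore takes at most $KJ\cdot4/\gamma=A$ values.

Condition on the coins of the analyst and on all data and coins of levels $0,\dots,j-1$. These are independent of $\mathcal S_j$. For any list $\omega$ of entries with distinct sweep numbers, consider the following simulation. In each sweep, levels $0,\dots,j-1$ compute their guesses. If $\omega$ has an entry for that sweep, we apply the update it describes. Otherwise, we apply steps 2 and 3 of the sweep to links $1,\dots,j-1$ only. The halting rule is unchanged.

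Applying an entry requires the current analysis, but no data from levels $j$ and above. The simulation thus produces a bounded final score $F_j^\omega$ that does not depend on $\mathcal S_j$.

Now let $\omega$ be the true record. In a sweep with no entry, none of the links $j,\dots,J$ is in disagreement, because the highest link in disagreement is always updated. By induction on the sweeps, the simulation reproduces the true run, and $F_j^\omega=F_j$.

There are at most $A^q$ lists with $q$ entries. We apply (14) to each $F_j^\omega$, with $q$ the length of $\omega$. The total failure probability is at most

$$
\sum_{q\ge0}A^q\Big(\frac\beta{4JA}\Big)^{q+1}\le\frac\beta{2J}.
$$

Let $q_j$ be the length of the true record, and recall that $2\eta N=\gamma^2/2$. With probability at least $1-\beta/2$, the final scores satisfy

$$
QF_j-W_j(F_j)\le\gamma^2(1+q_j/2)\qquad\text{for all }1\le j<J. \tag{15}
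$$

### B.5 End of the proof

Suppose that (10) and (15) hold, which has probability at least $1-\beta$. By (7),

$$
-\Psi=\sum_{j=0}^J2^j\big(QF_j-W_j(F_j)\big),
$$

and the term $j=J$ vanishes. An update of link $j'$ contributes at most $\sum_{j\le j'}2^j\le2\cdot2^{j'}$ to $\sum_j2^jq_j$, so this sum is at most $2B$. Combining (12), (13) and (15),

$$
3\gamma^2B\le-\Psi\le\gamma^22^J+\gamma^2(2^J-2)+\gamma^2B .
$$

Hence $B\le2^J-1$, which proves accuracy.

For the sample sizes, note that $J=O(\ell)$, $\Lambda=O(\ell)$ and $\log(4JA/\beta)=O(\ell+\log(k/\beta))$. The number of labels is $(J-1)MN$, which gives the first bound. By the minimality of $J$, we have $K=k+O(\ell^3m_l/\varepsilon^2)$. Each of the $J$ oracles uses $\tilde O(\sqrt K/\gamma^2)$ blocks of $N+m_u$ unlabelled points, which gives the second bound. $\square$

## C Proof of Theorem 3.3

**Number of labels.** Write the labels as $0$ and $1$. Let $d=\lfloor\log_2k\rfloor$ and $\tau=480\varepsilon\le1/2$. For $v\in\{-1,1\}^d$, let $x$ be uniform on $\{1,\dots,d\}$ and let

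$$
P_v(y=1\mid x)=\frac{1+\tau v_x}{2m_l}.
$$

For each $E\subseteq\{1,\dots,d\}$, ask whether some labelled point has $x\in E$ and $y=1$. These are at most $k$ fixed analyses, with values

$$
p_E(v)=1-\Big(1-\frac{r_E(v)}{m_l}\Big)^{m_l},\qquad r_E(v)=\frac1{2d}\sum_{x\in E}(1+\tau v_x)\in\Big[0,\frac34\Big].
$$

By Bernoulli's inequality, the derivative of $p_E$ with respect to $r_E$ is at least $1/4$ on this range.

Let $\hat v$ be any sign vector whose values are all within $3\varepsilon$ of the answers, or an arbitrary one if none exists. When the answers are accurate, (3) gives $|r_E(\hat v)-r_E(v)|\le24\varepsilon$ for all $E$. Taking $E=\{x:\hat v_x>v_x\}$ and then $E=\{x:\hat v_x<v_x\}$ shows that $\hat v$ and $v$ differ in at most $48\varepsilon d/\tau=d/10$ coordinates. The expected number of wrong coordinates is thus at most $d/5$ for every $v$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that this expectation is at least $\frac d2(1-\mathrm{TV})$ for some $v$. Here $\mathrm{TV}$ is the largest total variation distance between the laws of the data for vectors that differ in one coordinate. Hence $\mathrm{TV}\ge3/5$.

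The unlabelled data have the same law for all $v$. For neighbouring vectors, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives at most $16\tau^2/(m_ld)$ per labelled point. By Pinsker's inequality,

$$
(3/5)^2\le\frac{8n_l\tau^2}{m_ld},
$$

which proves the first bound.

**Total sample size.** We use the following consequence of Steinke & Ullman (2015, Theorem 1.2 and Section 3.6). There is a constant $c_0$ such that no algorithm, given $n'$ points from an unknown distribution $P'$ on the positive integers, answers $c_0n'^2$ adaptive statistical queries all within $1/10$ with probability at least $3/4$, for every $P'$ and every analyst.

Put $m=m_l+m_u$ and $n=n_l+n_u$. Let the label be constant, and let $P_X=(1-1/m)\delta_0+P'/m$. Given a statistical query $\phi$, let $\Phi$ apply $\phi$ to the first non-zero feature in its input, and return $0$ if there is none. The value of $\Phi$ is $\pi\,\mathbb E_{P'}\phi$, where $\pi=1-(1-1/m)^m\ge1/2$. An accurate answer therefore determines $\mathbb E_{P'}\phi$ within $6\varepsilon<1/10$.

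By Markov's inequality, the data of the mechanism can be generated from $n'=\lceil10n/m\rceil$ points of $P'$, except with probability $1/10$. We obtain an algorithm for $k$ statistical queries that succeeds with probability at least $4/5$. Thus $k<c_0\lceil10n/m\rceil^2$. For $k\ge4c_0$, this gives $n\ge m\sqrt k/(20\sqrt{c_0})$. $\square$

## D Proofs for Section 4

**Corollary 4.1.** Apply Theorem 3.1 with $\varepsilon=1/18$, so that answers are within $1/6$ of the values. Write $\mathcal G=\{r_1<\dots<r_{|\mathcal G|}\}$. The probability of $\{T_t\le r_i\}$ over the internal randomness of $T_t$ defines an analysis.

Run a binary search that starts from the indices $0$ and $|\mathcal G|$. Move the lower index when the answer is below $1/2$, and the upper index otherwise. After at most $\lceil\log_2|\mathcal G|\rceil$ analyses, the indices are $i-1$ and $i$. They satisfy $\Pr(T_t<r_i)\le2/3$ and $\Pr(T_t\le r_i)\ge1/3$. Return $a_t=r_i$. $\square$

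**Corollary 4.2.** Let $\hat{\mathcal R}_t$ be the estimator (1) at $(\theta_t,H_t,\lambda_t)$ on fresh data, and let $T_t$ be its nearest point in $\mathcal G$. Then

$$
|T_t-\mathcal R(\theta_t)|\le|\hat{\mathcal R}_t-\mathcal R(\theta_t)|+\zeta .
$$

By Corollary 4.1, the left side is at least $|a_t-\mathcal R(\theta_t)|$ with probability at least $1/3$. On fresh data, $\hat{\mathcal R}_t$ is unbiased with variance $V_t$. Chebyshev's inequality gives $(|a_t-\mathcal R(\theta_t)|-\zeta)_+^2\le3V_t$. $\square$

**Corollary 4.3.** The previous argument, applied to each coordinate, gives $\|a_t-\nabla\mathcal R(\theta_t)\|^2\le6\operatorname{Tr}\Sigma_t+2d\zeta^2$. By smoothness,

$$
\mathcal R(\theta_{t+1})\le\mathcal R(\theta_t)-\frac1{2\nu}\|\nabla\mathcal R(\theta_t)\|^2+\frac1{2\nu}\|a_t-\nabla\mathcal R(\theta_t)\|^2 .
$$

Sum over $t$ and use $\mathcal R\ge0$. $\square$

**Proposition 4.4.** We use Theorem 3.1 with $(m_l,m_u)=(1,0)$, for which the mechanism runs in polynomial time, and the dyadic decomposition of Feldman (2017).

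Given $f=f_t$, first submit $f$ and clip the answer to $[0,1]$. The result $r$ satisfies $|r-\mathbb Ef|\le3\varepsilon$. For $0\le i<I$, then submit

$$
\phi_i^\pm=2^i(f-r)_\pm\,\mathbf 1\{2^{-i-1}<(f-r)_\pm\le2^{-i}\}.
$$

Writing $a_i^\pm$ for the answers, return $a_t=r+\sum_i2^{-i}(a_i^+-a_i^-)$.

The omitted part of $f-r$ has absolute value at most $2^{-I}\le\varepsilon^2$. Since $\phi_i^\pm\le2(\phi_i^\pm)^2$,

$$
\sum_{i,\pm}4^{-i}\,\mathbb E\phi_i^\pm\le2\,\mathbb E(f-r)^2\le2(\mathbb V(f)+9\varepsilon^2).
$$

By (3) and the Cauchy–Schwarz inequality,

$$
|a_t-\mathbb Ef|\le\varepsilon^2+\sum_{i,\pm}2^{-i}\Big(2\varepsilon\sqrt{\mathbb E\phi_i^\pm}+\varepsilon^2\Big)\le5\varepsilon^2+4\varepsilon\sqrt{I\,(\mathbb V(f)+9\varepsilon^2)}.
$$

The total number of analyses is $k(2I+1)$, which gives the stated number of labels. $\square$
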